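# Continuous selections having monotone trajectories, and the sharp regularity of their Liapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a locally Lipschitz set-valued map with compact convex values on an open subset of $\mathbb R^n$. Let $V$ be a continuous Liapunov function for $F$, in Aubin's contingent sense, with respect to a continuous function $W$ that is convex in the velocity. We prove that, after arbitrarily small changes of $V$ and $W$, the inclusion $x'\in F(x)$ can be replaced by an equation $x'=f(x)$, where $f$ is a continuous selection of $F$. This equation has a monotone trajectory from every initial state, and no other forward solution from almost every initial state. The selection can have any prescribed concave modulus of continuity $\omega$ that violates Osgood's condition. The new Liapunov function then has the modulus $\int_0^r ds/\omega(s)$. Neither assertion can be improved in general. In particular, Hölder exponents $\alpha,\beta\in\,]0,1]$ for the selection and the Liapunov function are always attainable if and only if $\alpha+\beta\le1$.

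**AMS Subject Classification:** 34A60, 49J52, 93D15, 93D30

**Key Words:** contingent derivatives, monotone trajectories, continuous feedback, Osgood condition

## Significance and explanation

To pass an obstacle, one must turn left or right. A steering rule that depends continuously on the position is undecided somewhere, and this is the usual reason for resorting to discontinuous feedback. But a continuous differential equation can have several solutions, and one of them may leave an undecided position at once. We show that, for Lipschitz systems with convex velocity sets and a continuous Liapunov function, all undecided positions can be treated in this way at an arbitrarily small cost. We also determine how regular such a rule can be.

## Introduction

Aubin [1] calls $V$ a Liapunov function for a set-valued map $F$ with respect to $W$ if
$$\forall x,\quad \exists v\in F(x)\quad\text{such that}\quad D_+V(x)(v)+W(x,v)\le0,$$
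where $D_+$ is the upper contingent derivative. He shows that this characterizes the existence, from each initial state, of a *monotone* trajectory, that is, one along which $V+\int W$ does not increase. In his Sections 19 and 20 he seeks continuous vector fields and continuous feedbacks having such trajectories. The constructions given there, the first of which is due to Cornet, assume that $V$ is convex.

His definition asks for only one monotone trajectory from each state, and a continuous vector field may have many trajectories. This suggests a question. *Is every continuous Liapunov function of a differential inclusion, up to a small error, a Liapunov function of one of its continuous selections?*

Consider $F\equiv[-1,1]$ on $]-1,1[$, with $W\equiv1$ and the exit time $V(x)=1-|x|$. A continuous field that points outwards near both ends has a zero. Nevertheless, for $0<\alpha<1$, the field
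$$f(x)=\operatorname{sgn}(x)\min(1,|x/\delta|^\alpha)$$
has from every point a solution that exits in time $V+O(\delta)$. This new exit time has a cusp of order $|x|^{1-\alpha}$ at the origin.

We prove that the example is typical. On an open set, the answer is positive for every locally Lipschitz $F$ with compact convex values and every continuous $W$ convex in the velocity (Theorem 1.2). There may be a drift, the dimension of $F(x)$ may vary, and no Lie bracket condition is needed. The exponents $\alpha$ and $1-\alpha$ are always attained, and any gain in their sum forces *all* solutions to be monotone (Theorem 6.1). Consequently, an asymptotically controllable inclusion of this kind contains, away from the origin, a Hölder differential equation with a convergent solution from every state (Corollary 7.2).

When all solutions are required to behave well, the situation is classical. For control-affine systems, continuous stabilization amounts to the existence of a smooth Liapunov function (Artstein [1]), and it meets topological obstructions (Brockett [1], Ryan [1]). General results therefore use discontinuous feedback. See Clarke–Ledyaev–Sontag–Subbotin [1] for stabilization, and Ancona–Bressan [1] and Bressan–Priuli [1] for near optimality. Together with the Lipschitz Liapunov functions of Rifford [1], these correspond to the endpoint $(\alpha,\beta)=(0,1)$ of our scale.

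The closest results on continuous static feedback that we know are the following.

- Rifford [2] obtains smooth almost globally stabilizing feedbacks for smooth systems without drift.
- Kunisch–Vásquez-Varas [1] obtain, under a stability hypothesis, smooth feedbacks that are nearly optimal in $L^p$, $p<\infty$, for semiconcave or sufficiently Hölder value functions. Their uniform estimates assume a $C^1$ or semiconvex value function.
- Ancona–Hermosilla [1] construct nearly time optimal continuous feedbacks around switching manifolds of a given optimal synthesis.

Our estimate holds from every initial state, which Lipschitz feedbacks cannot achieve in general. The price is that additional, non-monotone solutions may issue from a null set of states. Unlike Aubin, we work on an open set and do not treat viability in a closed one.

The proof replaces $V$ by a minimum of paraboloids, as in Ancona–Bressan [1]. It then regularizes both this minimum and the Hamiltonian by logarithms of sums of exponentials. Along the resulting Lipschitz field, the regularized Hamiltonian decreases up to a small error. Where it is too large and stops decreasing, there is an unstable direction on which the control acts. We insert cusps along the corresponding spectral subspaces. Because these subspaces are nested, the cusps are compatible. Correcting a weak Liapunov function in order to make it strict is an idea that goes back to Matrosov (see Malisoff–Mazenc [1]). Non-Lipschitz attractors and repellers appear in Zak [1], and repulsive singular sets in Rifford–Trélat [1].

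## Outline

1. Monotone trajectories and conjugate moduli.
2. Piecewise quadratic Liapunov functions.
3. Regularization.
4. Construction of the Liapunov function.
5. Construction of the selection.
6. Optimality of the moduli.
7. Nearly optimal feedback and stabilization.

## 1. Monotone trajectories and conjugate moduli

Let $\Omega\subset\mathbb R^n$ be open. Throughout, $V:\Omega\to\mathbb R$ is continuous, and $W:\Omega\times\mathbb R^n\to\mathbb R$ is continuous and convex in its second argument. We set
$$D_+V(x)(v)=\liminf_{t\to0+,\ v'\to v}\frac{V(x+tv')-V(x)}{t}.$$
Liapunov functions are defined as in the Introduction. A trajectory is *monotone* with respect to $V$ and $W$ if $t\mapsto V(x(t))+\int_0^tW(x,x')$ is nonincreasing.

**Theorem 1.1** (Aubin [1], Theorems 14.1 and 15.1). *Let $F$ be upper semicontinuous on $\Omega$, with nonempty compact convex values. Then $V$ is a Liapunov function for $F$ with respect to $W$ if and only if $x'\in F(x)$ has, from each point of $\Omega$, a monotone trajectory defined for some positive time.*

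The existence part is stated there for a closed domain and nonnegative functions. Its proof is local, and uses only local compactness and local lower bounds. By concatenation, every monotone trajectory extends to a monotone trajectory that cannot be continued in $\Omega$.

**Definition 1.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty[$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. A map $u$ is *of class $C^\omega$* if locally $|u(x)-u(y)|\le L\,\omega(|x-y|)$ for some constant $L$. If $1/\omega$ is integrable at $0$, we call $\omega$ *non-Osgood* and define its *conjugate* by
$$\omega^*(r)=\int_0^r\frac{ds}{\omega(s)}.$$

The conjugate is a modulus, and $\omega^*(r)/r\to\infty$ as $r\to0$. The conjugate of $r^\alpha$ is $r^{1-\alpha}/(1-\alpha)$. Near $0$, that of $r\log^2(1/r)$ is $1/\log(1/r)$. Since $\omega(r)/r$ is nonincreasing, the map $z\mapsto\omega(|z|)z/|z|$, extended by $0$ at the origin, is of class $C^\omega$. It is locally Lipschitz away from the origin.

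We call a positive smooth function on $\Omega$ a *gauge*.

**Theorem 1.2.** *Let $F$ be locally Lipschitz on $\Omega$, with nonempty compact convex values, and let $V$ be a continuous Liapunov function for $F$ with respect to $W$. Let $\omega$ be a non-Osgood modulus and $\varepsilon$ a gauge. Then there exist a selection $f$ of $F$ of class $C^\omega$, a function $\tilde V$ of class $C^{\omega^*}$, and a union $\Sigma$ of at most $n$ smooth submanifolds of positive codimension, such that:*

i) *$|\tilde V-V|<\varepsilon$ on $\Omega$.*

ii) *$D_+\tilde V(x)(f(x))+W(x,f(x))<\varepsilon(x)$ for all $x\in\Omega$. Hence $x'=f(x)$ has from every initial state a solution that is monotone with respect to $\tilde V$ and $W-\varepsilon$.*

iii) *Every solution that lies in $\Sigma$ only for a null set of times is monotone in this sense.*

iv) *$f$ is Lipschitz near each point outside $\Sigma$. For almost every initial state the forward solution is unique, and therefore monotone.*

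The proof occupies Sections 2 to 5. Since $\Omega$ is not compact, our parameters are gauges rather than numbers. We use two standard facts.

**(G1)** Every locally bounded function is dominated by a gauge. Given a locally finite family of compact sets $K_l$ and numbers $a_l>0$, some gauge $\delta$ satisfies $\delta+|\nabla\delta|\le a_l$ on $K_l$ for all $l$.

**(G2)** Let $u$ be locally Lipschitz, with values in a closed convex set. Suppose that $\Gamma(x,\nabla u(x))\le0$ almost everywhere, where $\Gamma$ is continuous and convex in its second argument. Then for every gauge $\tau$ there is a smooth $\tilde u$, with values in the same set, such that $|\tilde u-u|\le\tau$ and $\Gamma(x,\nabla\tilde u(x))\le\tau(x)$.

Both follow from a partition of unity, preceded in the second case by local mollification.

## 2. Piecewise quadratic Liapunov functions

We introduce the continuous Hamiltonian
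$$H(x,p)=\min_{v\in F(x)}\big(p\cdot v+W(x,v)\big).$$

**Proposition 2.1.** *There exist a locally finite cover of $\Omega$ by closed balls $B_i\subset\Omega$ and quadratic polynomials $q_i$ with the following properties. The function $V_0(x)=\min\{q_i(x):x\in B_i\}$ is continuous, and $V-\varepsilon<V_0<V$. Each set $A_i=\{x\in B_i:q_i(x)=V_0(x)\}$ is a compact subset of the interior of $B_i$, and*
$$H(x,\nabla q_i(x))<\varepsilon(x)\qquad\text{for all }x\in A_i.$$

**Proof.** a) Fix $y_0\in\Omega$ and put $a=\varepsilon(y_0)/4$. Choose a closed ball $B$ centred at $y_0$, of radius at most $\frac12\min(1,d(y_0,\partial\Omega))$, on which $F$ has a Lipschitz constant $L$. Take it so small that $\varepsilon>3a$ on $B$, that $V$ oscillates by less than $a$ on $B$, and that $|W(x,v)-W(x',v')|\le a$ whenever
$$x,x'\in B,\quad v\in F(x),\quad v'\in F(x'),\quad |v-v'|\le L|x-x'|.$$
By Theorem 1.1 there is a monotone trajectory $y(\cdot)$ from $y_0$, which stays in the interior of $B$ on some $[0,t_0]$ with $0<t_0\le1$. For $t\in[0,t_0]$ set
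$$q_t(x)=V(y_0)-\int_0^tW(y,y')+a\Big(t-\frac{t_0}2\Big)+Re^{-2Lt}|x-y(t)|^2 .$$
We have $q_0(y_0)<V(y_0)$. The first two terms add up to at least $V(y(t))$, so $q_t>V-\varepsilon$ on $B$. For the same reason, if $R$ is large, then $q_t>V$ on $\partial B$ for all $t$, and $q_{t_0}>V$ on all of $B$.

For almost every $t$ and every $x\in B$, some $v\in F(x)$ satisfies $|v-y'(t)|\le L|x-y(t)|$. Using this $v$ in the definition of $H$ gives
$$\partial_tq_t(x)+H(x,\nabla q_t(x))\le2a. \tag{2.1}$$

b) Select points $y_0^j$, finitely many in each compact subset of $\Omega$, so that the open sets $\{x\in\operatorname{Int}B^j:q_0^j(x)<V(x)\}$ cover $\Omega$. The balls $B^j$ form a locally finite family. Let
$$\bar V(x)=\min\{q^j_t(x):x\in B^j,\ 0\le t\le t_0^j\}.$$
Then $\bar V<V$, and $\bar V$ is continuous because $q_t^j>V$ on $\partial B^j$.

Consider the compact set of pairs $(t,x)\in[0,t_0^j]\times B^j$ with $H(x,\nabla q_t^j(x))\ge\varepsilon(x)$. On this set $q_t^j(x)>\bar V(x)$. Indeed, if $t<t_0^j$, then (2.1) shows that a small increase of $t$ lowers $q^j_t(x)$. If $t=t_0^j$, then $q_t^j>V$. Hence $q_t^j(x)\ge\bar V(x)+m_j$ on this set, for some $m_j>0$.

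For each $j$, keep only finitely many values of $t$, including $0$. Since each ball meets finitely many others, we can take these values so dense that the new minimum $V_0$ is less than $\bar V+m_j$ on every $B^j$. The retained polynomials, with their balls, have the required properties. ∎

## 3. Regularization

The next proposition provides a family of admissible velocities $f_\xi$ and a smooth approximation $\Phi$ of $V_0$. The failure of $\Phi$ to be a Liapunov function is measured by a function $\ell$, which decreases along $f_0$ at a rate $\Delta$, up to a small error. Property (3.5) says that where $\ell$ is too large and $\Delta$ is small, the parameter $\xi$ has an effect of second order.

**Proposition 3.1.** *There exist gauges $c,\rho,\sigma,C$ such that, for every gauge $\tau$, one can find:*

- *a gauge $\delta$ with $\delta+|\nabla\delta|\le\tau$;*
- *a locally Lipschitz vector field $X$ and a locally Lipschitz $n\times n$ matrix field $G$;*
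- *smooth functions $\Phi$, $\ell$ and $\Delta\ge0$ with $|\Phi-V_0|\le\tau$;*
- *a smooth vector field $b$ and a smooth field $S$ of symmetric positive semidefinite matrices.*

*These objects have the following properties. Write $f_\xi=X-G\xi$ and $\partial_\xi u=\delta\,\nabla u\,f_\xi$. Then, for all $x\in\Omega$ and $|\xi|\le\rho(x)$,*
$$f_\xi\in F(x),\qquad \nabla\Phi\cdot f_\xi+W(x,f_\xi)-\varepsilon\le\ell+c/2, \tag{3.1}$$
$$\partial_\xi\ell\le-\Delta+b\cdot\xi+\tau, \tag{3.2}$$
$$|b|\le C\sqrt\Delta,\qquad|\partial_\xi b+S\xi|\le C\sqrt\Delta, \tag{3.3}$$
$$|f_\xi|,\ |\ell|,\ \Delta,\ \|S\|,\ |\partial_\xi\Delta|,\ \|\partial_\xi S\|\le C, \tag{3.4}$$
$$\ell\ge-c\ \Longrightarrow\ \Delta+\|S\|\ge2\sigma. \tag{3.5}$$

**Proof.** a) *The Hamiltonian.* Through each point of the graph of $F$ passes a local Lipschitz selection (Aubin–Frankowska [1], Chapter 9). Using Proposition 2.1 and covering each $A_i$ by finitely many small balls, we obtain a locally finite cover of $\Omega$ by open balls $N_k$, Lipschitz selections $v_k$ defined near $\overline{N_k}$, and numbers $w_k$ such that:

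- $W(x,v_k(x))-\varepsilon(x)\le w_k$ on $N_k$;
- whenever $x\in A_i$, some $k$ satisfies $x\in N_k$ and $\nabla q_i(x)\cdot v_k(x)+w_k<0$.

Let $(\chi_k)$ be a smooth partition of unity with $\{\chi_k>0\}=N_k$. For a gauge $\eta$ put
$$h(x,p)=-\eta\log\sum_k\chi_k\,e^{-(p\cdot v_k+w_k)/\eta}.$$
On $N_k$ we have $h\le p\cdot v_k+w_k-\eta\log\chi_k$. Since the $A_i$ are compact, (G1) allows us to fix $\eta$ and a gauge $c$ such that
$$h(x,\nabla q_i(x))\le-3c(x)\qquad\text{for all }x\in A_i. \tag{3.6}$$

The weights $\mu_k=\chi_ke^{(h-p\cdot v_k-w_k)/\eta}$ add up to $1$. Set
$$X=\nabla_ph=\sum_k\mu_kv_k,\qquad G=-\nabla^2_ph=\frac1\eta\sum_k\mu_k(v_k-X)(v_k-X)^T.$$
If $Gz=0$, then $z\cdot v_k=z\cdot X$ whenever $\chi_k>0$. Therefore
$$G(x,p)z=0\ \Longrightarrow\ h(x,p+z)=h(x,p)+z\cdot X(x,p). \tag{3.7}$$
Moreover,
$$X-G\xi=\sum_k\mu_k\Big(1-\frac{\xi\cdot(v_k-X)}\eta\Big)v_k, \tag{3.8}$$
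which is a convex combination when $\xi$ is small. Finally, Jensen's inequality and the convexity of $W$ give
$$h=p\cdot X+\sum_k\mu_kw_k+\eta\sum_k\mu_k\log\frac{\mu_k}{\chi_k}\ \ge\ p\cdot X+W(x,X)-\varepsilon .$$
So there is a gauge $\rho\le1$ such that, for $|\xi|\le\rho$ and $p\in\operatorname{co}\{\nabla q_i(x):x\in B_i\}$, the combination (3.8) is convex and
$$p\cdot(X-G\xi)+W(x,X-G\xi)-\varepsilon\le h(x,p)+c/4. \tag{3.9}$$

b) *The function.* Choose $\psi_i\in C_c^\infty(\operatorname{Int}B_i)$ with values in $[0,1]$ and equal to $1$ on $A_i$. Let $\delta$ be a gauge with $\bar\delta:=\delta+|\nabla\delta|\le1$. Put
$$\Phi=-\delta\log\sum_i\psi_ie^{-q_i/\delta},\qquad\lambda_i=\psi_ie^{(\Phi-q_i)/\delta},$$
$$p=\sum_i\lambda_i\nabla q_i,\qquad z_i=\nabla q_i-p,\qquad M=\sum_i\lambda_iz_iz_i^T .$$
Thus $\sum\lambda_i=1$ and $\sum\lambda_iz_i=0$. Below, the constants in $O(\cdot)$ are locally bounded in $x$, and independent of $\delta$ and of $|\xi|\le\rho$.

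The function $e_i=(q_i-V_0)/\delta$ is nonnegative on $B_i$, and $Z=\sum\psi_ie^{-e_i}$ satisfies $1\le Z=O(1)$. We have $\Phi=V_0-\delta\log Z$ and $\lambda_i=\psi_ie^{-e_i}/Z$, so $\lambda_ie_i\le1$. This bounds the terms containing $\nabla\delta$ when we differentiate, and we obtain
$$\Phi=V_0+O(\delta),\qquad\nabla\Phi=p+O(\bar\delta),\qquad\delta\nabla\lambda_i=-\lambda_iz_i+O(\bar\delta). \tag{3.10}$$
From now on $X$ and $G$ are evaluated at $(x,p(x))$. Define the locally Lipschitz functions
$$\ell=h(x,p(x)),\qquad\Delta=X\cdot MX,\qquad b=GMX,\qquad S=GMGMG .$$
They are $O(1)$. Since $\Delta=\sum\lambda_i(z_i\cdot X)^2$, both $MX$ and $b$ are $O(\sqrt\Delta)$.

c) *Derivatives.* From (3.10) and $\sum\lambda_iz_i=0$ we get
$$\partial_\xi p=-Mf_\xi+O(\bar\delta),\qquad\partial_\xi M=-\sum_i\lambda_i(z_i\cdot f_\xi)z_iz_i^T+O(\bar\delta).$$
In particular $(\partial_\xi M)X=O(\sqrt\Delta+\bar\delta)$, by the Cauchy–Schwarz inequality. Wherever the $v_k$ are differentiable, hence almost everywhere, the chain rule gives $\partial_\xi G=O(1)$ and
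$$\partial_\xi\ell=-\Delta+b\cdot\xi+O(\bar\delta),\qquad\partial_\xi X=b-GMG\xi+O(\bar\delta).$$
Consequently $\partial_\xi\Delta$ and $\partial_\xi S$ are $O(1)$, and
$$\partial_\xi b=(\partial_\xi G)MX+G(\partial_\xi M)X+GM\,\partial_\xi X=-S\xi+O(\sqrt\Delta)+O(\bar\delta).$$

d) *Nondegeneracy.* We claim that for each compact $K\subset\Omega$ there is $a>0$ such that, at points of $K$, the conditions $\delta\le a$ and $\ell\ge-2c$ imply $\Delta+\|S\|\ge a$.

Otherwise, take a sequence of counterexamples with $a\to0$, along which the points and the weights $\lambda_i$ converge. At the limit point $x$, with the limit weights, we have $\Delta=0$, $S=0$ and $h(x,p)\ge-2c$. Choose $i$ with $\lambda_i>0$. Since $\lambda_i\le e^{-e_i}$ along the sequence, $x\in A_i$.

Now $\Delta=0$ gives $z_i\cdot X=0$. Also $S=(G^{1/2}MG)^T(G^{1/2}MG)$, so $S=0$ gives
$$0=GMG=\sum_l\lambda_l(Gz_l)(Gz_l)^T,$$
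and hence $Gz_i=0$. By (3.7), $h(x,\nabla q_i)=h(x,p)\ge-2c$. This contradicts (3.6).

Thus there is a gauge $\sigma$ such that, for all sufficiently small gauges $\delta$, the inequality $\ell\ge-2c$ implies $\Delta+\|S\|\ge2\sigma$.

e) *Smoothing.* Let $C_0$ be a gauge that dominates $|f_\xi|$ and the constants in the terms $O(1)$ and $O(\sqrt\Delta)$ above. Given $\tau$, take a gauge $\tau_1\le\min(1,\tau/6,c/8)$. Choose $\delta$ so that d) applies and so that $\bar\delta$ and all the terms $O(\bar\delta)$ are at most $\tau_1$.

The estimates in c) are convex conditions on the derivatives of $\ell,\Delta,b,S$, with continuous coefficients. Smooth these four functions by (G2), with error $\tau_1$, and then add $2\tau_1$ to $\Delta$. The new $\Delta$ exceeds the old one by an amount between $\tau_1$ and $3\tau_1$. In particular $\tau_1\le\sqrt\Delta$ for the new $\Delta$. Properties (3.2) to (3.5) follow, with $C=C_0+3$. Property (3.1) follows from (3.8) to (3.10). ∎

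## 4. Construction of the Liapunov function

We shall choose gauges $\gamma,d_1,C_1,d_0,T$, in this order, depending only on $c,\rho,\sigma,C$ and $\omega$. The gauge $\tau\le1$ is chosen last.

Let $s_1\ge\dots\ge s_n\ge s_{n+1}:=0$ be the eigenvalues of $S$. For $1\le j\le n$ put
$$\Omega_j=\Big\{x\in\Omega:\ \Delta<d_1,\ \ s_j-s_{j+1}>\frac{\sigma}{2n}\Big\}.$$
On this open set, the orthogonal projector $\pi_j$ onto the span of the first $j$ eigenvectors is smooth. By (3.4) and the spectral gap, $\partial_\xi\pi_j$ is bounded in terms of $C$, $\sigma$ and $n$.

Let $J=\{j_1<\dots<j_m\}$ be nonempty. On $\Omega_J=\bigcap_{j\in J}\Omega_j$ we write
$$P_1=\pi_{j_1},\qquad P_a=\pi_{j_a}-\pi_{j_{a-1}}\quad(a\ge2),\qquad b_a=P_ab,$$
and we denote by $E_J$ the range of $\pi_{j_m}$. The $P_a$ are mutually orthogonal projectors commuting with $S$. We write $S^{-1}$ for the inverse of $S$ on $E_J$, whose norm is at most $2n/\sigma$. Set $\gamma=\rho\sigma/(4n^{3/2})$.

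The following lemma allows us to prescribe the motion of all the blocks $b_a$ simultaneously.

**Lemma 4.1.** *If $d_1$ is small enough, then for all $J$, all $x\in\Omega_J$ and all $\zeta\in E_J$ with $|\zeta|\le\sqrt n\,\gamma$, there is a unique $\xi\in E_J$ with $|\xi|\le\rho$ such that*
$$\sum_aP_a\,\partial_\xi b_a=\zeta. \tag{4.1}$$
*It is a locally Lipschitz function of $(x,\zeta)$, and*
$$|\xi+S^{-1}\zeta|\le\gamma/C,\qquad\tfrac12\,\partial_\xi|\pi_jb|^2=\pi_jb\cdot\zeta\quad\text{for }j\in J. \tag{4.2}$$

**Proof.** For $\xi\in E_J$, the left side of (4.1) equals
$$\pi_{j_m}\partial_\xi b+\sum_aP_a(\partial_\xi P_a)b=-S\xi+R(\xi),$$
where $R:E_J\to E_J$ is affine. By (3.3), $|R(\xi)|\le C'\sqrt{d_1}$ for $|\xi|\le\rho$, with $C'$ depending only on $C,\sigma,n$. Choose $d_1$ so that this implies $|S^{-1}R(\xi)|\le\min(\rho/4,\gamma/C)$.

The linear part of $S^{-1}R$ then has norm at most $1/4$, and $|S^{-1}\zeta|\le\rho/2$. So $\xi\mapsto S^{-1}(R(\xi)-\zeta)$ is a contraction of the ball of radius $\rho$ in $E_J$. Its fixed point is the required $\xi$, and it satisfies the first part of (4.2). In a smooth local frame of $E_J$, it solves an invertible linear system with Lipschitz coefficients, which gives the Lipschitz dependence. The second part of (4.2) follows from $|\pi_jb|^2=\sum_{j_a\le j}|b_a|^2$. ∎

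We now fix smooth cutoff functions with values in $[0,1]$. The function $g_0$ equals $1$ on $]-\infty,1/2]$ and has support in $]-\infty,1[$. For $j\ge1$, the function $g_j$ is defined on symmetric matrices, equals $1$ where $s_j-s_{j+1}\ge1/n$, and has support in $\{s_j-s_{j+1}>1/(2n)\}$. Put
$$\kappa_j=g_0(\Delta/d_1)\,g_j(S/\sigma).$$
Then $\operatorname{supp}\kappa_j\subset\Omega_j$. By (3.4), $\sum_j|\partial_\xi\kappa_j|\le C_1$ for a gauge $C_1$ independent of $\tau$.

Choose a gauge $d_0\le\min(d_1/2,\sigma)$, and then a gauge $T$, such that
$$C_1\omega^*(C\sqrt{d_0})\le\frac c8,\qquad\frac{\gamma}{\omega(C\sqrt{d_0})}\ge C+c,\qquad Td_0\ge C+c+C_1\omega^*(C^{3/2}). \tag{4.3}$$
We define
$$\tilde V=\Phi+\delta T\ell-\delta\sum_{j=1}^n\kappa_j\,\omega^*(|\pi_jb|), \tag{4.4}$$
$$\Sigma_j=\{\kappa_j>0,\ \pi_jb=0\},\qquad\Sigma=\bigcup_{j=1}^n\Sigma_j .$$

**Proposition 4.1.** *If $\tau$ is small enough, the following hold.*

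i) *$\tilde V$ is of class $C^{\omega^*}$, and $|\tilde V-V|<\varepsilon$.*

ii) *$\Sigma_j$ is a smooth submanifold of codimension $j$, and $D_+\tilde V(x)(v)=-\infty$ for all $x\in\Sigma$ and all $v$.*

iii) *At each point outside $\Sigma$, the function $\tilde V$ is differentiable, and for $|\xi|\le\rho$,*
$$\nabla\tilde V\cdot f_\xi+W(x,f_\xi)-\varepsilon\le Q+T\,b\cdot\xi-\sum_{j:\,\kappa_j>0}\kappa_j\frac{\partial_\xi|\pi_jb|}{\omega(|\pi_jb|)}, \tag{4.5}$$
*where $Q=\ell+\frac34c-T\Delta+C_1\omega^*(C\sqrt\Delta)$.*

**Proof.** i) The regularity is clear from (4.4). We have
$$|\tilde V-V_0|\le\tau\big(1+TC+n\omega^*(C^{3/2})\big),$$
and $V-\varepsilon<V_0<V$. This gives the bound for small $\tau$.

ii) Let $x\in\Sigma_j$. Lemma 4.1 with $J=\{j\}$ shows that $\pi_j\nabla(\pi_jb)(x)$ maps onto the range of $\pi_j(x)$. Thus $\pi_jb$, a section of a bundle of rank $j$, vanishes transversally.

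Each term of (4.4) is either Lipschitz near $x$, or nonpositive and zero at $x$. Hence, if $\nabla(\pi_jb)(x)v'\ne0$, there are $a,L>0$ such that
$$\tilde V(x+tv')-\tilde V(x)\le Lt-a\,\omega^*(at)$$
for small $t>0$. The difference quotient in the direction $v'$ therefore tends to $-\infty$. Such directions are dense, so $D_+\tilde V(x)\equiv-\infty$.

iii) Let $x\notin\Sigma$. If $\kappa_j(x)>0$, the $j$-th term of the sum in (4.4) is $C^1$ near $x$. If $\kappa_j(x)=0$, then $\nabla\kappa_j(x)=0$, and this term is differentiable at $x$ with derivative zero. Differentiate (4.4) and use (3.1) to (3.4). The terms not accounted for by these inequalities and the definition of $C_1$ add up to at most
$$T\tau+C^2|\nabla(\delta T)|+nC\omega^*(C^{3/2})|\nabla\delta| .$$
This is at most $c/4$ for small $\tau$, and (4.5) follows. ∎

## 5. Construction of the selection

**Proof of Theorem 1.2.** a) *Local fields.* Fix $x\in\Omega$ and let $J=\{j:x\in\operatorname{supp}\kappa_j\}$. We work in a small neighborhood $N_x$ of $x$ that does not meet $\operatorname{supp}\kappa_j$ for $j\notin J$.

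If $J$ is empty, put $\xi\equiv0$. Otherwise take $N_x\subset\Omega_J$ such that the blocks $b_a$ which are nonzero at $x$ stay bounded away from zero. For $y\in N_x$ put
$$\zeta(y)=\gamma\sum_{a:\,b_a(x)\ne0}\frac{b_a(y)}{|b_a(y)|}+K\,\omega(|\pi_ib(y)|)\,\frac{\pi_ib(y)}{|\pi_ib(y)|}. \tag{5.1}$$
The last term is omitted if $x\notin\Sigma$. If $x\in\Sigma$, then $i$ is an index with $x\in\Sigma_i$, and $K>0$ is a number chosen in c).

When $x\in\Sigma$, the first sum has at most $n-1$ terms and the last term vanishes at $x$. So in all cases $|\zeta|\le\sqrt n\,\gamma$ near $x$. Lemma 4.1 then provides $\xi(y)$, and
$$f^x(y)=X(y)-G(y)\xi(y)$$
is a selection of $F$ of class $C^\omega$ on $N_x$. It is Lipschitz near each point outside $\Sigma$.

For $j\in J$ there is a constant $L$ such that, on $N_x$,
$$0\le\nabla|\pi_jb|^2\cdot f^x\le L\,|\pi_jb|\,\omega(|\pi_jb|). \tag{5.2}$$
To see this, use (4.2). Both parts of (5.1) contribute nonnegatively to $\pi_jb\cdot\zeta$, which gives the lower bound. The upper bound is clear if $\pi_jb(x)\ne0$. If $\pi_jb(x)=0$, only the last term can contribute, and its contribution is
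$$K\,\frac{\omega(|\pi_ib|)}{|\pi_ib|}\,|\pi_{\min(i,j)}b|^2\le K\,|\pi_jb|\,\omega(|\pi_jb|).$$
Here we used that $\omega(r)$ is nondecreasing and $\omega(r)/r$ is nonincreasing.

In particular, all terms of the sum in (4.5) are nonnegative. We claim that, after shrinking $N_x$,
$$\nabla\tilde V(y)\cdot f^x(y)+W(y,f^x(y))<\varepsilon(y)\qquad\text{for all }y\in N_x\setminus\Sigma. \tag{5.3}$$

b) *Proof of (5.3) when $x\notin\Sigma$.* In the sum in (4.5), keep only the indices with $\kappa_j(x)>0$. The resulting upper bound is continuous at $x$, so it suffices to show that it is negative at $x$.

At $x$ we have $b\cdot\xi\le0$. This is trivial if $J$ is empty. Otherwise (4.2) and $\|S\|\le C$ give
$$b\cdot\xi\le-\gamma\sum_{b_a\ne0}\frac{b_a\cdot S^{-1}b_a}{|b_a|}+\frac\gamma C|\pi_{j_m}b|\le\frac\gamma C\Big(|\pi_{j_m}b|-\sum_a|b_a|\Big)\le0 .$$
If $\kappa_j(x)>0$, then at $x$
$$\partial_\xi|\pi_jb|=\gamma\,\frac{\sum_{j_a\le j}|b_a|}{|\pi_jb|}\ge\gamma .$$
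It remains to check that, at $x$,
$$Q-\gamma\sum_{\kappa_j>0}\frac{\kappa_j}{\omega(|\pi_jb|)}<0 .$$
We use (4.3) in three cases.

- If $\Delta\ge d_0$, then $Q\le-c/4$.
- If $\Delta<d_0$ and $\ell<-c$, then $Q\le-c/8$.
- If $\Delta<d_0$ and $\ell\ge-c$, then $s_1\ge\sigma$ by (3.5). Some gap $s_j-s_{j+1}$ is therefore at least $\sigma/n$, and $\kappa_j=1$ for this $j$. The subtracted quantity is at least $\gamma/\omega(C\sqrt{d_0})\ge C+c$, whereas $Q\le C+\frac78c$.

c) *Proof of (5.3) when $x\in\Sigma_i$.* By (4.2) and (5.1), the $i$-th term of the sum in (4.5) equals $K\kappa_i(y)$. Since $|\xi|\le\rho$, the quantity $Q+Tb\cdot\xi$ is bounded near $x$ independently of $K$. As $\kappa_i(x)>0$, it suffices to choose first $K$ large and then $N_x$ small.

d) *Gluing.* Let $f$ be a combination of the fields $f^x$ by a smooth, locally finite partition of unity subordinate to the sets $N_x$. It is a selection of $F$ of class $C^\omega$, and it is Lipschitz near each point outside $\Sigma$. By the convexity of $W$, it satisfies (5.3) on $\Omega\setminus\Sigma$. Together with Proposition 4.1 and Theorem 1.1, this proves assertions i) and ii). Moreover, $f$ satisfies (5.2) near each point of $\operatorname{supp}\kappa_j$.

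e) *Assertion* iii). Let $x(\cdot)$ be any solution. By (5.2), $t\mapsto\omega^*(|\pi_jb(x(t))|)$ is Lipschitz near each time at which $x(t)\in\operatorname{supp}\kappa_j$. So $t\mapsto\tilde V(x(t))$ is locally Lipschitz. By (5.3), its derivative is less than $\varepsilon-W$ whenever $x(t)\notin\Sigma$. Integration gives the assertion.

f) *Assertion* iv). Let $\Omega'\supset\Omega\setminus\Sigma$ be the open set of points near which $f$ is Lipschitz, and let $\varphi_t$ be the local flow of $f$ in $\Omega'$. Forward uniqueness from $x_0\in\Omega'$ can fail only if a solution leaves $\Omega'$. It does so at a first time $t_1>0$, at a point of some $\Sigma_j$.

By (5.2), $|\pi_jb|$ is nondecreasing along this solution near $t_1$. So the solution already lies in $\Sigma_j$ during an interval preceding $t_1$. Hence $x_0\in\varphi_{-t}(\Sigma\cap\Omega')$ for some rational $t>0$. These sets are null, because $\Sigma$ is null and $\varphi_{-t}$ is locally Lipschitz on its domain. ∎

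**Remark.** Suppose that $F(x)=a(x)+g(x)U$, with $a$ and $g$ locally Lipschitz and $U$ compact and convex. We may take $v_k=a+gu_k$ with constant controls $u_k\in U$. By (3.8), $f$ is a convex combination of the $v_k$ with weights of class $C^\omega$. Thus $f=a+gu$ for a feedback control $u:\Omega\to U$ of class $C^\omega$.

## 6. Optimality of the moduli

The next result rests on the classical estimate of Osgood [1].

**Theorem 6.1.** *Let $f$ be a vector field of class $C^\omega$, and let $V$ be a continuous Liapunov function for $f$ with respect to $W$. Assume one of the following:*

i) *$1/\omega$ is not integrable at $0$;*

ii) *$\omega$ is non-Osgood, and $|V(x)-V(y)|=o(\omega^*(|x-y|))$ as $|x-y|\to0$, locally uniformly.*

*Then every solution of $x'=f(x)$ is monotone.*

**Proof.** Let $y(\cdot)$ be a solution, and let $x(\cdot)$ be a monotone solution with $x(0)=y(0)$. For small $t$, the distance $m=|x-y|$ satisfies $m'\le L\omega(m)$ wherever $m>0$. In case i), this forces $m\equiv0$. In case ii), it gives $\omega^*(m(t))\le Lt$. In both cases
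$$V(y(t))\le V(x(t))+o(t)\le V(y(0))-t\,W(y(0),y'(0))+o(t).$$
The same argument applies from any initial time. So the continuous function $V(y(t))+\int_0^tW(y,y')$ has a nonpositive upper right Dini derivative everywhere, and it is nonincreasing. ∎

**Corollary 6.1.** *Assertions i) and ii) of Theorem 1.2 fail in general in each of the following cases:*

- *$1/\omega$ is not integrable at $0$, even if $\tilde V$ is only required to be continuous;*
- *$\omega^*$ is replaced by a modulus that is $o(\omega^*)$ at $0$.*

*For $\alpha,\beta\in\,]0,1]$, these assertions can always be achieved with $f$ locally $\alpha$-Hölder and $\tilde V$ locally $\beta$-Hölder if and only if $\alpha+\beta\le1$.*

**Proof.** Take the example of the Introduction, with $\varepsilon=1/4$. In either of the two cases, Theorem 6.1 shows that $\tilde V$ decreases strictly along every solution. So $f$ has no zero, some solution runs through all of $[-1/2,1/2]$, and $\tilde V$ is monotone on this interval. But $\tilde V(0)>3/4>\tilde V(\pm1/2)$.

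If $\alpha+\beta>1$, we are in the first case when $\alpha=1$ and in the second otherwise. If $\alpha+\beta\le1$, Theorem 1.2 applies with $\omega(r)=r^\alpha$. ∎

## 7. Nearly optimal feedback and stabilization

In this section $F$ is locally Lipschitz with nonempty compact convex values, $\omega$ is non-Osgood, and $\theta>0$. Following Aubin [1], Section 18, let $V_F(x)$ be the infimum of $\int W(y,y')$ over the trajectories from $x$ that cannot be continued in $\Omega$. For a selection $f$, define $V_f$ in the same way.

**Corollary 7.1.** *Assume that $W>0$ on the graph of $F$, and let $V$ be a positive continuous Liapunov function. Then some selection $f$ of class $C^\omega$ has, with respect to the same $W$, a Liapunov function $\hat V$ of class $C^{\omega^*}$ such that*
$$V\le\hat V\le(1+\theta)V .$$
*Forward solutions of $x'=f(x)$ are unique for almost every initial state. In particular, if $V_F$ is finite and continuous, one can achieve $V_F\le V_f\le(1+\theta)V_F$ on all of $\Omega$.*

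**Proof.** Put $\theta'=\theta/(2+\theta)$. Apply Theorem 1.2 with
$$\varepsilon(x)\le\theta'\min\Big(V(x),\ \min_{v\in F(x)}W(x,v)\Big),$$
and set $\hat V=\tilde V/(1-\theta')$. Integration along a noncontinuable monotone solution gives $V_f\le\hat V$.

It remains to see that a finite continuous $V_F$ is an admissible choice of $V$. All trajectories from $x$ stay in a compact neighborhood of $x$ during a fixed interval $[0,t_0]$, so $V_F(x)>0$. On this interval, a minimizing sequence has a subsequence converging to a trajectory $y(\cdot)$. By lower semicontinuity of the integral,
$$V_F(y(t))+\int_0^tW(y,y')\le V_F(x).$$
The reverse inequality holds for every trajectory. So $y(\cdot)$ is monotone, and Theorem 1.1 applies. ∎

Now let $F$ be defined on $\mathbb R^n$. It is *asymptotically controllable* if there is a function $\Lambda$ of class $\mathcal{KL}$ such that, from every $x_0$, some trajectory satisfies $|x(t)|\le\Lambda(|x_0|,t)$ for all $t\ge0$. In that case there is a continuous, proper, positive definite function $V$ which is a Liapunov function on $\mathbb R^n\setminus\{0\}$ with respect to $W(x,v)=V(x)$ (Kellett–Teel [1]; see also Sontag [1] and Rifford [1]).

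**Corollary 7.2.** *Let $F$ be asymptotically controllable, with $V$ as above. There is a selection $f$ of class $C^\omega$ on $\mathbb R^n\setminus\{0\}$ such that, from every $x_0\ne0$, some solution of $x'=f(x)$ tends to the origin, in finite or infinite time, and satisfies*
$$V(x(t))\le(1+\theta)\,e^{-t/(1+\theta)}\,V(x_0).$$
*For almost every $x_0$ it is the only forward solution in $\mathbb R^n\setminus\{0\}$.*

**Proof.** Apply Corollary 7.1. Along a noncontinuable monotone solution, the upper right Dini derivative of $\hat V$ is at most $-\hat V/(1+\theta)$. This gives the estimate. Since $V$ is proper, the solution is bounded. If its lifetime is finite, it converges to a boundary point of $\mathbb R^n\setminus\{0\}$, that is, to the origin. ∎

**Example.** Consider Brockett's nonholonomic integrator
$$F(x)=\{(u_1,\ u_2,\ x_1u_2-x_2u_1):|u|\le1\},$$
which is asymptotically controllable. Let $\alpha,\beta\in\,]0,1]$. We ask for a feedback that is locally $\alpha$-Hölder on $\mathbb R^3\setminus\{0\}$ and has a Liapunov function with respect to some positive $W$. This function is to be continuous, proper, positive definite, and locally $\beta$-Hölder outside the origin. *Such a pair exists if and only if $\alpha+\beta\le1$.*

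Existence follows from Corollary 7.1. If $\alpha+\beta>1$, then all solutions are monotone by Theorem 6.1. After multiplication by $\min(1,|x|)$, the feedback is continuous on $\mathbb R^3$ and makes the origin asymptotically stable for all solutions. Brockett's necessary condition, which remains valid without uniqueness of solutions (Ryan [1]), then requires the velocities available near the origin to cover a neighborhood of $0$. But no velocity $(0,0,s)$ with $s\ne0$ is available.

## References

F. Ancona and A. Bressan. [1] Nearly time optimal stabilizing patchy feedbacks. Ann. Inst. H. Poincaré Anal. Non Linéaire 24 (2007), 279–310.

F. Ancona and C. Hermosilla. [1] On the construction of nearly time optimal continuous feedback laws around switching manifolds. ESAIM Control Optim. Calc. Var. 26 (2020), article 4.

Z. Artstein. [1] Stabilization with relaxed controls. Nonlinear Anal. 7 (1983), 1163–1173.

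J.-P. Aubin. [1] Contingent derivatives of set-valued maps and existence of solutions to nonlinear inclusions and differential inclusions. MRC Technical Summary Report 2044, University of Wisconsin–Madison (1980).

J.-P. Aubin and H. Frankowska. [1] Set-Valued Analysis. Birkhäuser (1990).

A. Bressan and F. S. Priuli. [1] Nearly optimal patchy feedbacks for minimization problems with free terminal time. arXiv:0708.3897.

R. W. Brockett. [1] Asymptotic stability and feedback stabilization. In Differential Geometric Control Theory, Birkhäuser (1983), 181–191.

F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin. [1] Asymptotic controllability implies feedback stabilization. IEEE Trans. Automat. Control 42 (1997), 1394–1407.

C. M. Kellett and A. R. Teel. [1] Weak converse Lyapunov theorems and control-Lyapunov functions. SIAM J. Control Optim. 42 (2004), 1934–1959.

K. Kunisch and D. Vásquez-Varas. [1] Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. J. Differential Equations 411 (2024), 438–477.

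M. Malisoff and F. Mazenc. [1] Constructions of Strict Lyapunov Functions. Springer (2009).

W. F. Osgood. [1] Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. Monatsh. Math. Phys. 9 (1898), 331–345.

L. Rifford. [1] Existence of Lipschitz and semiconcave control-Lyapunov functions. SIAM J. Control Optim. 39 (2000), 1043–1064.
[2] Stratified semiconcave control-Lyapunov functions and the stabilization problem. Ann. Inst. H. Poincaré Anal. Non Linéaire 22 (2005), 343–384.

L. Rifford and E. Trélat. [1] On the stabilization problem for nonholonomic distributions. J. Eur. Math. Soc. 11 (2009), 223–255.

E. P. Ryan. [1] On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback. SIAM J. Control Optim. 32 (1994), 1597–1604.

E. D. Sontag. [1] A Lyapunov-like characterization of asymptotic controllability. SIAM J. Control Optim. 21 (1983), 462–471.

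M. Zak. [1] Terminal attractors in neural networks. Neural Networks 2 (1989), 259–274.
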